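# A Sharp Threshold for Replicator Dynamics on the Planted Clique Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics on the Motzkin–Straus program is a standard method for finding cliques and extracting clusters from a similarity graph. We determine when it finds a clique of size $k$ planted in $G(n,1/2)$. For the continuous-time dynamics started at the barycenter of the simplex, there is a sharp threshold at
$$k_*=\frac{\sqrt{2n\log n}}{\log\log n}.$$
If $k\ge(1+\varepsilon)k_*$, the dynamics identifies the clique in time $O(n/k+\log n)$ and converges to it. If $\log^2n\le k\le(1-\varepsilon)k_*$, a vertex outside the clique captures the dynamics and excludes half of the clique. The exclusion is permanent under Bomze's regularization, and lasts until time at least $\exp(n^{1/6})$ without it. Replicator dynamics therefore finds smaller cliques than degree counting does, but it misses cliques of size $C\sqrt n$ for every constant $C$.

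## 1 Introduction

Replicator dynamics is the continuous-time form of multiplicative weights, or equivalently of entropic mirror ascent on the simplex. In machine learning it is used to maximize quadratic forms built from pairwise similarities. It is the optimization routine of dominant-set clustering [19] and of methods for graph matching [20]. These uses rest on a theorem of Motzkin and Straus [17], which expresses the maximum clique problem as a quadratic program over the simplex. The classical theory describes the stable points of the dynamics [4, 10]. It does not say which of them is reached from the usual uniform initialization.

The planted clique problem [11, 12] is the basic average-case model for this question. A clique of size $k$ is hidden in a random graph on $n$ vertices, and the task is to find it. Ranking vertices by degree succeeds for $k\ge C\sqrt{n\log n}$ [12]. Spectral methods [1], iterative removal of low-degree vertices [7] and message passing [6] succeed for $k\ge C\sqrt n$; see [13] for recent progress at this scale. No polynomial-time algorithm is known for $k=o(\sqrt n)$.

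General-purpose optimization methods are less predictable. The Metropolis process on cliques can fail even for almost linear $k$ [5]. In contrast, a discrete gradient descent over all subgraphs succeeds for $k\ge C\sqrt n$ when started from the full graph [9].

For replicator dynamics, the evidence we know of is experimental. Liu, Latecki and Yan [14] observed on planted instances that it is less robust than a path-following variant. Avrachenkov and Borkar [2] ran a noisy version with $k=\sqrt n$, and suggested that there is a critical size above which the planted clique is found quickly. As far as we know, the critical size has not been determined, even up to constants and even for the noiseless dynamics.

### 1.1 Our contributions

We determine the critical size for the noiseless continuous-time dynamics, including its leading constant. The dynamics is run with no truncation, restarts or knowledge of $k$. The threshold $k_*$ lies strictly between the spectral scale $\sqrt n$ and the degree scale $\sqrt{n\log n}$.

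The threshold comes from a competition between two instabilities. The vertices of the clique reinforce one another. A single vertex also reinforces itself, by shifting weight from its non-neighbours to its neighbours. The second effect is negligible for a typical vertex, but it makes a vertex of exceptionally large degree take over in a short time.

Our main tool is a scalar integral equation that describes every coordinate, including the exceptional ones, with polynomially small error. Equations of this form are known from the non-rigorous dynamical cavity method for random replicator and Lotka–Volterra systems [18, 21], where they describe typical coordinates. We prove ours by a leave-one-out argument, a technique used for gradient methods in [16]. Comparing the growth of planted and non-planted coordinates, together with a Bregman divergence that decreases along the trajectory, is the scheme used by Wu and Rebeschini [23] for mirror descent in sparse phase retrieval. To exclude ties between exceptional vertices we use Lubell's chain argument [15].

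## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $I\subseteq[n]$, let $\mathbf 1_I$ be its indicator vector, let $x(I)=\sum_{i\in I}x_i$, and let $x_I$ be $x$ with the coordinates outside $I$ set to zero. Scalar functions act on vectors coordinatewise. Logarithms are natural, and asymptotic notation refers to $n\to\infty$.

### 2.1 The Motzkin–Straus program

Let $A$ be the adjacency matrix of a graph on $[n]$, and let $M=A+\alpha I$ with $\alpha\in[0,1)$. The program is
$$\max\{x^TMx:\ x\ge0,\ x([n])=1\}.$$
The uniform distribution on a maximum clique is a global maximizer. The case $\alpha=0$ is the original program [17]. The diagonal term, usually with $\alpha=1/2$, was introduced by Bomze [4] to remove maximizers that are not supported on cliques.

### 2.2 The planted clique model

Fix $K\subseteq[n]$ with $|K|=k$, and let $N=[n]\setminus K$. All pairs inside $K$ are edges. Every other pair is an edge independently with probability $1/2$. The target of the optimization is $x^K=\mathbf 1_K/k$.

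## 3 The algorithm

Entropic mirror ascent on $x^TMx$, started at the barycenter, is the replicator equation
$$\dot x_i=2x_i\big((Mx)_i-x^TMx\big),\qquad x_i(0)=1/n. \tag{1}$$
Put $S=2M-\mathbf 1\mathbf 1^T$. Its off-diagonal entries are $\pm1$, its diagonal entries are $2\alpha-1$, and (1) reads $\dot x_i=x_i((Sx)_i-x^TSx)$.

A change of clock, given in Appendix A, turns (1) into
$$u'=y:=\exp\big(Su/\sqrt n\big),\qquad u(0)=0,\qquad x=\frac{y}{\|y\|_1},\qquad t=\frac{\|u\|_1}{\sqrt n}. \tag{2}$$
Primes denote derivatives in the new time $\tau$, and dots denote derivatives in $t$.

The following heuristic explains the threshold. Let $c=k/\sqrt n$ and $L=\sqrt{2\log n}$. Without noise, the common weight $w$ of the clique vertices satisfies $w'=cw^2$, so it blows up at time $1/c$.

Now take $j\notin K$ with standardized degree $g_j$. By time $\tau$, vertex $j$ has multiplied each weight $y_l$ by $\exp(S_{lj}u_j/\sqrt n)$. This raises its own growth rate by about $u_j$. Hence $(\log u_j')'\approx g_j+u_j$, that is,
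$$u_j'\approx1+g_ju_j+u_j^2/2.$$
For large $g_j$, this blows up at about time $2\log(g_j)/g_j$. Since $\max_jg_j\approx L$, the first vertex outside $K$ should blow up near
$$T_0=\frac{2\log L}{L}.$$
The clique is faster when $cT_0>1$, and $\sqrt n/T_0=(1+o(1))k_*$.

## 4 Main result

We first record two deterministic facts, which show that either outcome of this competition persists. Let $D$ denote relative entropy. The first fact is a quantitative form of the classical Lyapunov argument [10].

**Lemma 1.** Let $x(t)$ solve (1).

- **(i)** Suppose that $k\ge20$, that each vertex outside $K$ has at most $0.55k$ neighbours in $K$, and that $D(x^K\|x(t_0))\le1/200$. Then $x(t)\to x^K$. For $t\ge t_0$, both $D(x^K\|x(t))$ and all ratios $x_l/x_i$ with $l\notin K$, $i\in K$ are non-increasing.
- **(ii)** Let $j$ be any vertex, and let $V_-$ be the set of other vertices not adjacent to $j$. Then $r=x(V_-)/x_j$ satisfies $\dot r\le2x_j\,r\,(r-\alpha)$.

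**Theorem 2.** Fix $\alpha\in[0,1)$ and $\varepsilon\in(0,1)$, and let $x(t)$ solve (1) in the planted clique model. There is an absolute constant $C$ such that the following holds with probability $1-o(1)$.

**(a)** If $k\ge(1+\varepsilon)k_*$, then $x(t)\to x^K$ as $t\to\infty$. For all $t\ge C(n/k+\log n)$, the $k$ largest coordinates of $x(t)$ are those in $K$, and $\|x(t)-x^K\|_1=o(1)$.

**(b)** Suppose that $\log^2n\le k\le(1-\varepsilon)k_*$. Put $t_{\max}=\infty$ if $\alpha>0$, and $t_{\max}=\exp(n^{1/6})$ if $\alpha=0$. Then
$$\|x(t)-x^K\|_1\ge1-o(1)\qquad\text{for all }t<t_{\max}.$$
More precisely, there are a vertex $j\notin K$ and a time $t_2\le\sqrt n$ with $x_j(t_2)\ge1/25$. The non-neighbours of $j$ include $(1/2+o(1))k$ vertices of $K$, and their total mass is at most $\exp(-n^{1/6})$ throughout $[t_2,t_{\max})$.

The proof, in Appendix D, has three stages. In the first, we show that every coordinate follows the scalar description of Section 3 until either the clique or an outside vertex becomes large. In the second, we treat the case where the clique is faster. In the third, we show that a faster outside vertex acts alone, and we follow it until Lemma 1(ii) applies.

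**Role of the regularization.** The parameter $\alpha$ does not affect the threshold. It enters only through Lemma 1(ii). For $\alpha>0$ a small ratio $r$ can never grow. For $\alpha=0$ it may grow, but it needs time of order $1/r$ to double.

**Why the extreme vertices matter.** For $k=C\sqrt n$, the clique needs a constant amount of time $\tau$, while $T_0\to0$. An analysis of typical coordinates on a fixed time interval would therefore miss the event that decides the outcome.

**Remark (On the scope of the lower bound).** Part (b) concerns the output of the dynamics itself. It does not exclude recovering $K$ by further processing of the trajectory. For $\alpha=0$ it makes no claim after time $\exp(n^{1/6})$. The $o(1)$ terms decay slowly, so $k_*$ should not be read as a numerical prediction for small graphs.

## 5 Connection with degree-based algorithms

At time zero, the growth rates in (1) are ordered by degree. One might therefore expect the dynamics to behave like the greedy algorithm that selects a vertex of largest degree and discards its non-neighbours.

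Below $k_*$, Theorem 2(b) confirms this picture for the first greedy step. Its proof shows that the capturing vertex has degree $n/2+(1+o(1))\sqrt{(n\log n)/2}$, which agrees with the maximum degree to this order.

Above $k_*$ the picture fails. For $(1+\varepsilon)k_*\le k=o(\sqrt{n\log n})$, the standardized degrees in $K$ are at most $(1/\sqrt2+o(1))L$, while those outside $K$ reach $(1-o(1))L$. The greedy algorithm then starts with a wrong vertex, but replicator dynamics converges to $x^K$. The reason is that a single vertex must multiply its weight by about $L^2$ before its self-reinforcement matters. This delay produces the factor $\log\log n$.

## 6 Conclusion

We have located the planted clique threshold of continuous-time replicator dynamics at $\sqrt{2n\log n}/\log\log n$. Two questions remain open. The first is whether the discrete replicator map has the same threshold. The second is what happens after the first capture. We expect further outside vertices to follow until a clique of logarithmic size is formed, but we have not proved this.

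# Appendix

Appendix A derives (2), and Appendix B proves Lemma 1. Appendix C states three supporting lemmas, from which Appendix D deduces Theorem 2. They are proved in Appendix E, using the stability and concentration estimates of Appendix F.

## A The change of clock

Define
$$u(t)=\sqrt n\int_0^tx,\qquad y=\exp(Su/\sqrt n).$$
Then $\frac{d}{dt}\log y=Sx$ and $y(0)=\mathbf 1$, so $x=y/\|y\|_1$. In the clock $\tau=\sqrt n\int_0^t\|y\|_1^{-1}$ we have $u'=y$. Since $t=\|u\|_1/\sqrt n$, every $\tau$-interval on which $u$ is bounded corresponds to a bounded $t$-interval.

We separate signal from noise by setting
$$B=\frac{S-\mathbf 1_K\mathbf 1_K^T}{\sqrt n},\qquad g=B\mathbf 1_N,\qquad \xi=Bu,\qquad \mu=\frac{u(K)}{\sqrt n},\qquad w=e^\mu.$$
The diagonal of $B$ is deterministic and bounded by $2/\sqrt n$ in absolute value. The other entries vanish on $K\times K$. Elsewhere they are independent signs divided by $\sqrt n$, subject to symmetry.

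We have $y_l=e^{\xi_l}$ on $N$ and $y_l=we^{\xi_l}$ on $K$. Hence, with $\zeta=n^{-1/2}\sum_{l\in K}e^{\xi_l}$,
$$\mu'=w\zeta,\qquad (1/w)'=-\zeta. \tag{3}$$

## B Proof of Lemma 1

**(i)** Put $d=x-x^K$ and $\delta=x(N)$. The entries of $Sx^K$ have a common value of at least $0.9$ on $K$, and are at most $0.1$ on $N$. Thus $d^TSx^K\le-0.8\delta$.

The $K\times K$ block of $S$ is $\mathbf 1\mathbf 1^T-2(1-\alpha)I$, and all entries of $S$ lie in $[-1,1]$. Hence
$$d^TSd\le2\delta\|d\|_1-2(1-\alpha)\|d_K\|^2.$$
Whenever $\|d\|_1\le0.2$, it follows that
$$\frac{d}{dt}D(x^K\|x)=d^TSx\le-0.4\,\delta-2(1-\alpha)\|d_K\|^2.$$

By Pinsker's inequality, $D\le1/200$ implies $\|d\|_1\le0.1$. So $D$ is non-increasing after $t_0$. The right-hand side above is then integrable, so $d\to0$ along a sequence of times, and monotonicity gives $D\to0$. Finally, $(Sx)_i-(Sx)_l\ge0.8-2\|d\|_1>0$ for $i\in K$ and $l\in N$.

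**(ii)** Let $l\in V_-$. The difference $S_{lv}-S_{jv}$ is at most $0$ if $v$ is a neighbour of $j$, equals $-2\alpha$ if $v=j$, and is at most $2$ if $v\in V_-$. Therefore
$$\frac{d}{dt}\log\frac{x_l}{x_j}\le2x(V_-)-2\alpha x_j=2x_j(r-\alpha).$$
Multiply by $x_l/x_j$ and sum over $l\in V_-$. ∎

## C Supporting lemmas for Theorem 2

We call the settings of parts (a) and (b) *supercritical* and *subcritical*. Fix a constant $0<\eta\le\min\{\varepsilon/10,10^{-4}\}$, and put
$$T=2T_0,\qquad \Lambda=L^{2-\eta},\qquad \Gamma=\exp(L^{2-\eta/2}).$$
Then $\Gamma=n^{o(1)}$, and $\Gamma$ exceeds every fixed power of $L$. We write $X\preceq Y$ if $X\le\Gamma^CY$ for a constant $C$. All estimates are uniform in vertices and times, and $n$ is assumed large.

The remaining parameters depend on the regime.

| | Exceptional set $H$ | Horizon $T_1$ | Bound $w_{\max}$ |
|---|---|---|---|
| Supercritical | $\emptyset$ | $(1-\eta)T_0$ | $n^2$ |
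| Subcritical | $\{i:\lvert g_i\rvert>(1-\eta)L\}$ | $(1+\eta/4)T_0$ | $4/\varepsilon$ |

We have $cT_0\ge1+\varepsilon$ in the first regime and $cT_0\le1-\varepsilon+o(1)$ in the second.

**Lemma 3.** With probability $1-o(1)$:

1. $\|B\|\le5$ and $\|g\|_\infty\le L+1$, and at most $n\Gamma^{-11}$ vertices have $|g_l|>1/T$.
2. $\sum_{l\in K}(e^{T|g_l|}-1)\le k\sqrt T$.
3. Every vertex in $N$ has $(1/2+o(1))k$ neighbours in $K$.
4. In the subcritical regime, $H\subseteq N$, $|H|\le n^{3\eta}$ and $\max_jg_j\ge(1-o(1))L$.

Let $\bar\tau\le T_1$ be the largest time such that, on $[0,\bar\tau]$,
$$|\xi_l-\tau g_l|\le1\ \ (l\notin H),\qquad w\le w_{\max},\qquad u_j\le n^{2/5}\ \text{ and }\int_0^\tau u_j\le L^3\ \ (j\in H). \tag{4}$$
These conditions keep $u$ bounded. So either $\bar\tau=T_1$, or one of them is an equality at $\bar\tau$. By Lemma 3 and the choice of $T_1$,
$$|\xi_l|\le\log\Lambda-1\qquad(l\notin H,\ \tau\le\bar\tau). \tag{5}$$

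**Reference trajectories.** Let $\chi$ be a smooth function with $\chi(r)=r$ for $|r|\le\log\Lambda$, and with $|\chi|\le\log\Lambda+1$, $0\le\chi'\le1$ and $|\chi''|\le2$ everywhere. The truncated exponential $F=e^\chi$ satisfies
$$(e\Lambda)^{-1}\le F\le e\Lambda,\qquad 0\le F'\le e\Lambda,\qquad |F''|\le3e\Lambda.$$

Throughout, $J$ is a set of one or two vertices, and $\Pi_J$ is the coordinate projection onto $N\setminus J$. On $[0,T]$, define
$$(v^J)'=\Pi_JF(Bv^J),\qquad v^J(0)=0,\qquad Y^J=\Pi_J\operatorname{diag}F'(Bv^J).$$
Let $P^J(\tau,\sigma)$ be the propagator from time $\sigma$ to time $\tau\ge\sigma$ of the linear equation $p'=Y^JBp$. Put
$$Q^J(\tau,\sigma)=P^J(\tau,\sigma)Y^J(\sigma),\qquad R^J(\tau,\sigma)=\tfrac1n\operatorname{tr}Q^J(\tau,\sigma).$$
The vector $v^J$ and the matrix $Q^J$ are supported on $N\setminus J$. They depend only on the graph induced on $N\setminus J$.

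The next lemma is the scalar description of the coordinates.

**Lemma 4.** With probability $1-o(1)$, the following holds for every $J$, every $i\in J$ and all $\sigma\le\tau\le\bar\tau$. Writing $b$ for column $i$ of $B$,
$$\Big|\xi_i(\tau)-\langle b,v^J(\tau)\rangle-\int_0^\tau R^J(\tau,\sigma)u_i(\sigma)\,d\sigma\Big|\preceq n^{-1/12}, \tag{6}$$
$$\langle b,v^J(\tau)\rangle=\tau g_i+o(1),\qquad R^J(\tau,\sigma)=1-k/n+O(T), \tag{7}$$
$$\|u-u_H-v^J\|\preceq n^{1/4},\qquad \|(v^J)'-\mathbf 1_{N\setminus J}\|=O(\sqrt n\,T). \tag{8}$$
Moreover, $\xi_l=\tau g_l+o(1)$ for every $l\notin H$.

The last lemma shows that two exceptional vertices do not become large together.

**Lemma 5.** In the subcritical regime, with probability $1-o(1)$:

1. For $j\in H$ and $\tau\le\bar\tau$, the integral $m_j=\int_0^\tau u_j$ is $O(L^2)$. The three quantities $e^{m_j}$, $y_j$ and $(1+u_j)^2$ agree up to factors $\Gamma^{O(1)}$.
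2. At most one $j\in H$ has $u_j(\bar\tau)\ge q:=n^{1/200}$.

## D Proof of Theorem 2

We work on the events of Lemmas 3–5 and of Lemma 7 in Appendix F. Let $t_1$ be the time corresponding to $\bar\tau$.

**Stage (i): the competition.** By Lemma 4 and Lemma 3(2), $\zeta=(1+o(1))c$ up to time $\bar\tau$. Hence (3) gives
$$1/w(\tau)=1-(1+o(1))c\tau. \tag{9}$$
By (4), (5) and Lemma 3(1), $y(N\setminus H)\le e^2n+\Lambda n\Gamma^{-11}\le8n$. Therefore
$$t_1\le\mu(\bar\tau)+8\sqrt n\,\bar\tau+|H|n^{-1/10}. \tag{10}$$

*Supercritical regime.* Equation (9) forces $\bar\tau\le(1+o(1))/c<T_1$. The first condition in (4) is strict by Lemma 4. Hence $w(\bar\tau)=n^2$, and (10) gives $t_1=O(n/k+\log n)$.

*Subcritical regime.* Equation (9) gives $1/w\ge\varepsilon/2$, so $w<w_{\max}$. The first and last conditions in (4) are strict by Lemmas 4 and 5.

Suppose that $\bar\tau=T_1$. Take a vertex $j$ with $g_j\ge(1-o(1))L$, and let $\tau_0=(1+\eta/8)T_0$. By (6) and (7),
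$$m_j''=e^{\xi_j}\ge L^2e^{m_j/2}\qquad\text{on }[\tau_0,T_1].$$
Multiplying by $m_j'\ge0$ and integrating gives $(m_j')^2\ge4L^2(e^{(m_j-m_j(\tau_0))/2}-1)$. Thus
$$\frac{\eta\log L}{4L}=T_1-\tau_0\le\frac1{2L}\int_0^\infty\frac{dr}{\sqrt{e^{r/2}-1}}=\frac\pi L,$$
which is false for large $n$.

Consequently, some $j\in H$ has $u_j(\bar\tau)=n^{2/5}$. By (10), $t_1=o(\sqrt n)$.

This vertex has $g_j>(1-\eta)L$. Otherwise $g_j<0$, so $m_j''\le2e^{2m_j}$, which would keep $u_j=o(1)$ up to time $\bar\tau=o(1)$. Since $\eta$ can be arbitrarily small, this gives the degree claim of Section 5.

**Stage (ii): the clique is faster.** In the supercritical regime, at time $t_1$ we have $y_l\le\Lambda$ on $N$ and $y_l\ge n^2/\Lambda$ on $K$. So the $k$ largest coordinates are those in $K$, and $x(K)=1-o(1)$. By Lemma 4 and Lemma 3(2),
$$D(x^K\|x(t_1))=\log\Big(\frac1k\sum_{l\in K}e^{\xi_l}\Big)-\frac1k\sum_{l\in K}\xi_l-\log x(K)=o(1).$$
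Lemma 3(3), Lemma 1(i) and Pinsker's inequality now prove part (a).

**Stage (iii): an outside vertex is faster.** In the subcritical regime, let $j$ be the vertex found in Stage (i). Let $V_\pm=\{l\ne j:S_{jl}=\pm1\}$ and $V=V_+\cup V_-$. Put $\nu(t)=\int_0^tx_j$, so that $\nu(t_1)=n^{-1/10}$.

Define $p_l=y_l(t_1)e^{-S_{lj}\nu(t_1)}$ for $l\in V$, and $p_j=0$. For $t\ge t_1$ and $l\in V$,
$$y_l(t)=p_l\exp\big(S_{lj}\nu(t)+\rho_l(t)\big),\qquad \rho(t)=\int_{t_1}^tSx_V. \tag{11}$$
We follow the dynamics until $t_2=t_1+n^{1/5}\le\sqrt n$.

*Step 1: the weights $p$ are balanced.* Let $i\ne j$ and $J=\{i,j\}$. For $l\in N\setminus H$, (5) gives $p_l=F((B(u-u_je_j))_l)$. By (8) and Lemma 5(2), $\|u-u_je_j-v^J\|\preceq n^{1/4}$ at time $\bar\tau$.

On $K$ we have $p_l\preceq1$, and $\sqrt k\preceq n^{1/4}$. On $H\setminus\{j\}$ we have $p_l\preceq q^2$ by Lemma 5. Altogether,
$$\|p-(v^J)'(\bar\tau)\|\preceq n^{1/4}.$$
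By (8), $\|p\|=O(\sqrt n)$ and $\bar p:=p(V)/2=(1/2+o(1))n$.

On $V$, the indicator of $V_\pm$ is $(1\pm S_{jl})/2$. Lemma 7(2) and the Cauchy–Schwarz inequality therefore give
$$|p(V_\pm)-\bar p|\preceq n^{3/4},\qquad \Big|\sum_{l\in V_\pm}S_{il}p_l\Big|\preceq n^{3/4}\quad(i\ne j). \tag{12}$$

*Step 2: the correction $\rho$ stays small.* Consider times $t\le t_2$ up to which $\|\rho_V\|_\infty\le1$. By (11) and (12), $\|y\|_1\ge e^\nu n/6$ and $x_l\le20p_l/n$ on $V$.

Since $\|S\|\le5\sqrt n+k\preceq\sqrt n$, we obtain $\|\dot\rho\|\preceq1$ and $\|\rho\|\preceq n^{1/5}$. Hence
$$\sum_{l\in V}p_l|e^{\rho_l}-1|\le2\|p\|\|\rho\|\preceq n^{7/10}.$$
Together with (12), this yields $|\dot\rho_i|\preceq n^{-1/4}$ for $i\ne j$. So $\|\rho_V\|_\infty\preceq n^{-1/20}$, and by continuity these estimates hold on all of $[t_1,t_2]$. In particular,
$$y(V_\pm)=\bar p\,e^{\pm\nu}\big(1+o(n^{-1/5})\big). \tag{13}$$

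*Step 3: vertex $j$ takes over.* Define
$$\kappa=\log\frac{y_j}{2\bar p\cosh\nu\,\tanh^2\nu}.$$
By (13),
$$\frac{x_j}{1-x_j}=(1+o(1))e^\kappa\tanh^2\nu,\qquad (Sx)_j=S_{jj}x_j+(1-x_j)\tanh\nu+o(n^{-1/5}).$$
Using $\dot\nu=x_j$ and $S_{jj}\ge-1$, we get
$$\dot\kappa\ge\tanh\nu-3x_j-\frac{2x_j}{\tanh\nu}-n^{-1/5}.$$

If $e^\kappa\le1/11$, then $x_j\le\frac1{10}\tanh^2\nu$, and so
$$\dot\kappa\ge\tfrac12\tanh\nu-n^{-1/5}\ge\tfrac13n^{-1/10}.$$
Also $\kappa(t_1)\ge-\log n$, because $y_j(t_1)\ge1$ by Lemma 5(1). Hence $e^\kappa$ is at least $1/11$ after a further time $O(n^{1/10}\log n)$, and it stays so until $t_2$.

From then on, $\dot\nu=x_j\ge\frac1{13}\tanh^2\nu$. So $\nu$ reaches $1$ within another $O(n^{1/10})$ time units, after which $x_j\ge1/25$. It follows that $\nu(t_2)\ge n^{1/5}/30$. By (13),
$$r(t_2)=\frac{x(V_-)}{x_j}\le50e^{-2\nu(t_2)}\le\exp(-n^{1/5}/20).$$

*Step 4: the exclusion persists.* Apply Lemma 1(ii). If $\alpha>0$, then $r(t_2)<\alpha$, so $r$ never increases after $t_2$. If $\alpha=0$, then $\dot r\le2r^2$, so $r\le2r(t_2)$ for a further time $1/(4r(t_2))$. In both cases,
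$$x(V_-)\le r\le\exp(-n^{1/6})\qquad\text{on }[t_2,t_{\max}).$$
By Lemma 3(3), $x^K(V_-)=1/2+o(1)$. Hence $\|x-x^K\|_1\ge1-o(1)$ on this interval.

For $t\le t_2$, (5) and Step 2 give $x(K)\preceq k/n$, so $\|x-x^K\|_1=2-o(1)$. This proves part (b). ∎

## E Proof of supporting lemmas

### Proof of Lemma 3

A symmetric matrix of independent signs has norm $(2+o(1))\sqrt n$ with probability $1-o(1)$ [8]. Setting a principal block to zero at most doubles the norm. This gives $\|B\|\le5$.

Hoeffding's inequality gives $\mathbb P(|g_l|>\lambda+n^{-1/2})\le2e^{-\lambda^2/2}$. A union bound gives $\|g\|_\infty\le L+1$. In the subcritical regime it also gives $H\cap K=\emptyset$, since $k\le n^{1/2+o(1)}$.

Markov's inequality gives the two cardinality bounds, using $T^{-2}\gg\log\Gamma$. It also gives (2), since $\mathbb E(e^{T|g_l|}-1)=O(T)$. Part (3) follows from Hoeffding's inequality and $k\ge\log^2n$.

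Finally, with probability $1-o(1)$ the maximum degree of $G(m,1/2)$ is $m/2+(1+o(1))\sqrt{(m\log m)/2}$ [3, Chapter 3]. Applying this to the graph induced on $N$ completes (4). ∎

### Proof of Lemma 4

We work on the events of Lemmas 3 and 7.

**Step 1: bounds on the clique weight.** We claim that
$$\int_0^{\bar\tau}w\le6L\log L,\qquad \sqrt k\int_0^{\bar\tau}w\le3L^2n^{1/4},\qquad \int_0^{\bar\tau}\!\!\int_0^\tau w=O(T^2). \tag{14}$$
In the subcritical regime, this follows from $w\le4/\varepsilon$ and $k\le L\sqrt n$.

In the supercritical regime, (4) and Lemma 3(2) give $\zeta\ge c/3$. By (3),
$$\int_0^\tau w\le\frac{3\mu(\tau)}c\le\frac{3L^2}c,\qquad \int_0^{\bar\tau}\mu\,d\tau\le\frac3c\int_0^\infty\mu e^{-\mu}\,d\mu=\frac3c.$$
Since $1/c\le T_0$ and $k\ge\sqrt n$, (14) follows.

Combining (14) with (5), we obtain
$$u_l\preceq1,\qquad \int_0^{\bar\tau}u_l=O(\Lambda T^2)=o(1)\qquad(l\notin H). \tag{15}$$
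Together with (4), this shows that $\int_0^{\bar\tau}u_i\preceq1$ for every vertex $i$.

**Step 2: removing vertex $i$.** Write $u=a+u_ie_i+z$, where $a=u_{H\setminus\{i\}}$. Let $\Omega$ be the diagonal matrix with entries $0$ on $H\cup\{i\}$, $1$ on the rest of $N$, and $w$ on the rest of $K$. By (5),
$$z'=\Omega F\big(B(z+a+u_ie_i)\big).$$
Let $z^\circ$ solve the same equation from zero, with the term $u_ie_i$ deleted.

By (4) and (14), the triple $(H,w,a)$, extended by zero after $\bar\tau$, is an input for $i$ in the sense of Appendix F. Lemma 7(4) and Lemma 6(2) give
$$\|z^\circ-v^J\|\preceq n^{1/4},\qquad |\langle b,z^\circ-v^J\rangle|\preceq n^{-1/12},\qquad \|z-z^\circ\|\preceq1. \tag{16}$$
This proves the first bound in (8). Since $\|u_H\|\le n^{2/5+3\eta/2}$, it also gives
$$\|u-v^J\|+\|z^\circ+a-v^J\|\le n^{0.41}. \tag{17}$$

**Step 3: the response to vertex $i$.** By the mean value theorem,
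$$(z-z^\circ)'=\bar Y\big(B(z-z^\circ)+bu_i\big).$$
Here $\bar Y$ is diagonal, and $\bar Y_{ll}$ is $\Omega_{ll}$ times the average of $F'$ between $(Bu)_l$ and $(B(z^\circ+a))_l$. By (17) and the bound on $F''$,
$$\|\bar Y-Y^J\|_F\preceq\sqrt k\,w+n^{0.41}.$$

Define
$$d(\tau)=\int_0^\tau Q^J(\tau,\sigma)\,b\,u_i(\sigma)\,d\sigma,\qquad \psi=Bd+bu_i.$$
Then $d'=Y^J\psi$, so the error $E=z-z^\circ-d$ satisfies
$$E'=\bar YBE+(\bar Y-Y^J)\psi.$$

By Lemma 7(3) and the monotonicity of $u_i$, we have $|\psi_l|\preceq n^{-1/2}u_i$ for $l\ne i$. Coordinate $i$ does not contribute, because $\bar Y_{ii}=Y^J_{ii}=0$. Lemma 6(1) now gives
$$\|E\|\preceq n^{-1/2}\int_0^{\bar\tau}\big(\sqrt k\,w+n^{0.41}\big)u_i\preceq n^{-0.09}.$$
To bound the term containing $w$, we used (14) and $u_i\preceq1$ if $i\notin H$. If $i\in H$, the regime is subcritical, and we used $\sqrt k\,w\preceq n^{1/4}$.

Finally, decompose
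$$\xi_i=\langle b,v^J\rangle+\langle b,d\rangle+\langle b,z^\circ-v^J\rangle+\langle b,E\rangle+\langle b,a+u_ie_i\rangle.$$
By Lemma 7(3), the second term differs from $\int_0^\tau R^Ju_i$ by at most $\Gamma^{O(1)}n^{-1/2}$. The third term is bounded in (16), and the fourth by $2\|E\|$. The last is at most $2(|H|+1)n^{-1/10}$ in absolute value. This proves (6).

**Step 4: the reference field.** At each time $\tau\le\bar\tau$, (4), (17) and Lemma 3 show that $|(Bv^J)_l|\le3$ for all but $n\Gamma^{-10}$ coordinates. Hence $\|(v^J)'\|=O(\sqrt n)$, and so $\|Bv^J\|=O(\sqrt n\,T)$.

On $[-3,3]$ we have $F=F'=\exp$. Therefore
$$\|F(Bv^J)-\mathbf 1\|+\|F'(Bv^J)-\mathbf 1\|=O\big(\|Bv^J\|+\Lambda\sqrt n\,\Gamma^{-5}\big)=O(\sqrt n\,T). \tag{18}$$
This proves the second bound in (8). Integrating it and applying Lemma 7(1) gives
$$\langle b,v^J\rangle=\tau g_i+O(LT^2)=\tau g_i+o(1).$$

**Step 5: the kernel.** Let $\tilde Y$ be $Y^J$ with its entries capped at $e^3$. Let $\tilde P$ be the propagator of $p'=\tilde YBp$. Then
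$$\|Y^J-\tilde Y\|_F\le e\Lambda\sqrt n\,\Gamma^{-5},\qquad \|\tilde P-I\|=O(T).$$
By Duhamel's formula,
$$P^J(\tau,\sigma)-\tilde P(\tau,\sigma)=\int_\sigma^\tau P^J(\tau,r)\,(Y^J-\tilde Y)(r)\,B\,\tilde P(r,\sigma)\,dr.$$
Since $\|P^J\|\le\Gamma$, this gives $\|Q^J-\tilde P\,\tilde Y(\sigma)\|_F=O(\sqrt n\,\Gamma^{-3})$.

With (18), we conclude that $\|Q^J-\Pi_J\|_F=O(\sqrt n\,T)$. Taking traces completes the proof of (7). The last assertion of the lemma follows from (6), (7) and (15). ∎

### Proof of Lemma 5

**Part 1.** Write $m=m_j$, so that $m'=u_j$ and $m''=y_j$. By (6) and (7),
$$L^{-3}e^{(1-CT)m}\le m''\le L^3e^{(1+CT)m}.$$
Multiplying by $m'$ and integrating gives
$$L^{-3}\big(e^{(1-CT)m}-1\big)\le u_j^2/2\le L^3e^{(1+CT)m}.$$
Since $u_j\le n^{2/5}$, we get $m=O(L^2)$, and hence $e^{CTm}\le\Gamma$. The two displays then prove Part 1.

**Part 2.** Fix a pair $J\subseteq N$ and condition on the graph induced on $N\setminus J$. We may assume that the corresponding block of $B$ has norm at most $5$. Let $\bar R$ be $R^J$ clipped to $[0,2]$. By Lemma 6(3), its Lipschitz constant is $\preceq1$.

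For $\beta\in\{\pm1\}^{N\setminus J}$, put $f_\beta=n^{-1/2}\langle\beta,v^J\rangle$. Let $\phi_\beta$ be the maximal solution of
$$\log\phi'(\tau)=f_\beta(\tau)+\int_0^\tau\bar R(\tau,\sigma)\phi(\sigma)\,d\sigma,\qquad \phi(0)=0. \tag{19}$$
Call $\beta$ *regular* if $\phi_\beta$ reaches $q/2$ at some time $s(\beta)\le T$ and, on $[0,s(\beta)]$,
$$|f_\beta'|\le\Gamma^{C_0},\qquad \Gamma^{-C_0}\le\frac{\phi_\beta'}{(1+\phi_\beta)^2}\le\Gamma^{C_0}.$$
Here $C_0$ is a sufficiently large constant. These notions depend only on the conditioned graph. The two rows of $S$ indexed by $J$, restricted to $N\setminus J$, are independent uniform sign vectors.

**Step 1: a large vertex has a regular row.** Work on the events of Lemmas 4 and 7. Suppose that $j\in J\cap H$ has $u_j(\bar\tau)\ge q$, and let $\beta$ be its row. By (7), $\bar R=R^J$ up to time $\bar\tau$. Put
$$\Delta(\tau)=\max_{[0,\tau]}|\log\phi_\beta'-\log u_j'|.$$
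While $\Delta\le1$, we have $|\phi_\beta-u_j|\le2\Delta u_j$. Hence (6) and (19) give
$$\Delta(\tau)\le\Gamma^Cn^{-1/12}+4\int_0^\tau\Delta\,u_j.$$
By Gronwall's inequality and Part 1, as long as $u_j\le q$,
$$\Delta\preceq n^{-1/12}e^{4m_j}\preceq n^{-1/12}q^8=n^{-1/12+1/25}.$$
So $\Delta=o(1)$ until $u_j$ reaches $q$.

By Part 1 and Lemma 7(2), $\beta$ is regular. Also $u_j(s(\beta))\ge q/3$. Since $u_j^2\preceq u_j'$, we conclude that
$$0\le\bar\tau-s(\beta)\preceq1/q. \tag{20}$$

**Step 2: adding edges shortens the hitting time.** Let $\beta\le\tilde\beta$ be regular vectors that differ in at least $\sqrt{n/q}$ coordinates. We claim that
$$s(\beta)-s(\tilde\beta)>q^{-3/4}. \tag{21}$$
Since $v^J_l(\tau)\ge\tau/(e\Lambda)$ on $N\setminus J$,
$$f_{\tilde\beta}(\tau)-f_\beta(\tau)\ge\frac{2\tau}{e\Lambda\sqrt q}. \tag{22}$$

Put $h=q^{-2/3}$ and $s_1=s(\beta)/(1+h)$. On $[0,s_1]$, the function $\hat\phi(\tau)=\phi_\beta((1+h)\tau)/(1+h)$ satisfies
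$$\log\hat\phi'(\tau)=f_\beta((1+h)\tau)+(1+h)^2\int_0^\tau\bar R\big((1+h)\tau,(1+h)\sigma\big)\hat\phi(\sigma)\,d\sigma.$$

Regularity implies $1\preceq s(\beta)$ and $\int_0^{s(\beta)}\phi_\beta\preceq1$. Since $\hat\phi$ is increasing, it follows that $\int_0^\tau\hat\phi\preceq\tau$. The Lipschitz bounds on $f_\beta$ and $\bar R$, followed by (22), give
$$\log\hat\phi'(\tau)\le f_\beta(\tau)+\Gamma^Ch\tau+\int_0^\tau\bar R(\tau,\sigma)\hat\phi(\sigma)\,d\sigma\le f_{\tilde\beta}(\tau)+\int_0^\tau\bar R(\tau,\sigma)\hat\phi(\sigma)\,d\sigma.$$

Thus $\hat\phi$ is a subsolution of (19) for $\tilde\beta$. Because $\bar R\ge0$, Gronwall's inequality applied to the running maximum of $(\hat\phi-\phi_{\tilde\beta})_+$ shows that $\phi_{\tilde\beta}\ge\hat\phi$ wherever both are defined.

If $s(\tilde\beta)>s_1$, then $\phi_{\tilde\beta}(s_1)\ge q/(2+2h)$, and regularity gives $s(\tilde\beta)-s_1\preceq h/q$. On the other hand, $h\preceq s(\beta)-s_1$. This proves (21).

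**Step 3: counting along chains.** Call $\beta$ *extreme* if $|\sum_l\beta_l|\ge(1-\eta)L\sqrt n-2$. The row of a vertex in $J\cap H$ is extreme. A uniform $\beta$ is extreme with probability at most $n^{-1+2\eta}$. By Stirling's formula, each single extreme value of $\sum_l\beta_l$ has probability at most $n^{-3/2+2\eta}$.

Let $I$ be an interval of length $q^{-3/4}$. Let $\mathcal F$ be the family of regular extreme vectors with $s(\beta)\in I$. By (21), every maximal chain of the cube contains at most $\sqrt{n/q}+1$ members of $\mathcal F$.

A uniformly random maximal chain meets each level of the cube in a uniformly random point. So the densities of $\mathcal F$ within the levels sum to at most $\sqrt{n/q}+1$. Hence
$$\mathbb P(\beta\in\mathcal F)\le2q^{-1/2}n^{-1+2\eta}.$$

If both vertices of $J$ lie in $H$ and reach $q$ by time $\bar\tau$, then both rows are regular and extreme. By (20), their hitting times differ by at most $q^{-3/4}/2$. Conditioning on one row and applying the last display to the other, this has probability at most $2q^{-1/2}n^{-2+4\eta}$. A union bound over $J$ gives $2n^{4\eta-1/400}=o(1)$. ∎

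## F Technical lemmas

**Lemma 6.** Suppose that $\|B\|\le5$, and let $w\ge0$ satisfy $\int_0^Tw\le6L\log L$. Let $\Omega(\tau)$ be diagonal, with entries in $[0,1]$ on $N$ and in $[0,w(\tau)]$ on $K$.

1. If $Y$ is diagonal with $0\le Y\le e\Lambda\Omega$, then the propagator of $p'=YBp$ on $[0,T]$ has norm at most $\Gamma$.
2. Let $z'=\Omega F(B(z+a))$ and $\tilde z'=\tilde\Omega F(B(\tilde z+\tilde a))$, both started at zero, with $\tilde\Omega$ diagonal. Then
$$\|z(\tau)-\tilde z(\tau)\|\preceq\int_0^\tau\big(\|\Omega-\tilde\Omega\|_F+\|a-\tilde a\|\big).$$
3. We have $\|Q^J\|\preceq1$, and $R^J$ has Lipschitz constant $\preceq1$. For this part it suffices that the block of $B$ on $N\setminus J$ has norm at most $5$.

*Proof.* (1) Let $\mathcal N=\|p_N\|+\|p_K\|/L$. The $K\times K$ block of $B$ has norm at most $2/\sqrt n$. Hence, almost everywhere,
$$\mathcal N'\le5e\Lambda\|p\|+\frac{e\Lambda w}{L}\Big(5\|p_N\|+\frac{2}{\sqrt n}\|p_K\|\Big)\le5e\Lambda\Big(L+\frac wL\Big)\mathcal N.$$
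The propagator therefore has norm at most $2L\exp(50e\Lambda\log L)\le\Gamma$.

(2) By the mean value theorem,
$$(z-\tilde z)'=YB(z-\tilde z+a-\tilde a)+(\Omega-\tilde\Omega)F(B(\tilde z+\tilde a)),$$
with $Y$ as in (1). Apply (1) and variation of constants.

(3) Replacing $B$ by its block on $N\setminus J$, padded with zeros, does not change $Q^J$. The norm bound then follows from (1). Moreover,
$$\partial_\tau Q^J=Y^J(\tau)BQ^J,\qquad \partial_\sigma Q^J=-Q^JBY^J(\sigma)+P^J(Y^J)'(\sigma).$$
Since $\|(Y^J)'\|_F\preceq\|(v^J)'\|\preceq\sqrt n$, both derivatives have Frobenius norm $\preceq\sqrt n$. Their traces divided by $n$ are thus $\preceq1$ in absolute value. ∎

The clique weight and the exceptional coordinates depend on the whole graph, so the leave-one-out estimate must hold uniformly over their possible paths. An *input for $i$* is a deterministic triple $(H',w,a)$ with the following properties.

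- The set $H'\subseteq[n]$ has at most $n^{3\eta}$ elements, and the path $a$ is supported on $H'\setminus\{i\}$.
- Each of the functions $w,a_j:[0,T]\to[0,n^2]$ is non-decreasing up to some time and zero afterwards.
- We have $\int w\le6L\log L$, $\sqrt k\int w\le3L^2n^{1/4}$ and $\int a_j\le L^3$.

Given an input, let $\Omega$ be diagonal with entries $0$ on $H'\cup\{i\}$, $1$ on the rest of $N$, and $w$ on the rest of $K$. Let $z^\circ$ solve $z'=\Omega F(B(z+a))$ from zero. For a fixed input, $z^\circ$ does not depend on row $i$ of $B$.

**Lemma 7.** With probability $1-o(1)$, the following holds for every $J$, every $i\in J$ and all $0\le\sigma\le\tau\le T$. Here $b$ is column $i$ of $B$.

1. $|\langle b,v^J-\tau\mathbf 1_{N\setminus J}\rangle|\le4Ln^{-1/2}\|v^J-\tau\mathbf 1_{N\setminus J}\|+1/n$.
2. $|\sum_lS_{il}(v^J_l)'|\preceq\sqrt n$. If $J=\{i,j\}$ with $j\ne i$, then also $|\sum_lS_{il}S_{jl}(v^J_l)'|\preceq\sqrt n$.
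3. $\max_{l\ne i}|(BQ^Jb)_l|+|b^TQ^Jb-R^J|\preceq n^{-1/2}$.
4. For every input for $i$, we have $\|z^\circ-v^J\|\preceq n^{1/4}$ and $|\langle b,z^\circ-v^J\rangle|\preceq n^{-1/12}$.

*Proof.* Let $\beta$ be a vector of independent signs. For a fixed vector $d$, a fixed matrix $Q$ and $\lambda\ge1$, the Hoeffding and Hanson–Wright [22] inequalities give
$$\mathbb P\big(|\langle\beta,d\rangle|>\lambda\|d\|\big)\le2e^{-\lambda^2/2},\qquad \mathbb P\big(|\beta^TQ\beta-\operatorname{tr}Q|>\lambda\|Q\|_F\big)\le2e^{-c_0\lambda},$$
where $c_0>0$ is absolute. We apply these at times on a grid of mesh $n^{-10}$, and then intersect with the event $\|B\|\le5$. On this event all the quantities in the lemma are $n^4$-Lipschitz in time, so the estimates extend from the grid to all times.

**Parts 1–3.** The signs $(S_{il})_{l\in N\setminus J}$ are independent of $v^J$ and $Q^J$. So are the signs $(S_{il}S_{jl})_{l\in N\setminus J}$. For $l\ne i$, the first family is also independent of row $l$ of $BQ^J$.

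Take $\lambda=4L$ in Part 1 and $\lambda=L^3$ in Parts 2 and 3, and apply a union bound. The stated estimates follow from $\|(v^J)'\|\preceq\sqrt n$, $\|Q^J\|\preceq1$ and $\|Q^J\|_F\preceq\sqrt n$.

**Part 4.** By Lemma 6(2),
$$\|z^\circ-v^J\|\preceq\sqrt k\int w+\sqrt{|H'|+2}+|H'|L^3\preceq n^{1/4}.$$

We next discretize the inputs. Let $\varphi$ be one of the functions $w,a_j$, and let $\delta\in(0,1)$. Round the values of $\varphi$ down to integer powers of $1+\delta$, replacing values below $n^{-5}$ by zero. Move the upward jumps forward to the grid, and move the final downward jump backward to the grid. The resulting function $\tilde\varphi$ satisfies
$$0\le\tilde\varphi\le\varphi,\qquad \int(\varphi-\tilde\varphi)\le\delta\int\varphi+n^{-4}.$$
There are $\exp(O(\delta^{-1}\log^2n))$ possible functions $\tilde\varphi$.

Use $\delta=n^{-1/3}$ for $w$ and $\delta=n^{-1/6}$ for each $a_j$. Including all choices of $H'$, we obtain a deterministic family of at most $\exp(n^{1/3}\log^3n)$ inputs. By Lemma 6(2), replacing any input by its rounded version changes $z^\circ$ by at most $\Gamma^{O(1)}n^{-1/12}$ in norm.

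For each input in this family, $z^\circ-v^J$ is independent of $b$ and vanishes in coordinate $i$. Hoeffding's inequality with $\lambda=n^{1/6}\log^2n$ and a union bound give
$$|\langle b,z^\circ-v^J\rangle|\preceq n^{1/6}\cdot n^{-1/2}\cdot n^{1/4}=n^{-1/12}.$$
Since $\|b\|\le2$, the estimate extends to every input. ∎
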